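# On the Storage Complexity of Planning with a Reward Revealed Later

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the transition kernel of a discounted Markov decision process (MDP) must be stored in order to compute the optimal action-value function later, for a reward that is not yet known. With $N$ state-action pairs, horizon $\beta=1/(1-\gamma)$ and accuracy $\varepsilon$, the empirical model of Q-value iteration does this with $\tilde O(N\beta^3/\varepsilon^2)$ bits. We show that the answer depends on how often the agent changes its action. For policies with at most $K$ changes, $\tilde\Theta\big(N\min\{K+1,\beta\}\beta^2/\varepsilon^2\big)$ bits are necessary and sufficient on large state spaces. The upper bound is attained by a sparse MDP on the same states, which for optimal stopping is smaller than the empirical model by a factor $\beta$, up to logarithms. For unrestricted policies and large action sets, the empirical model is optimal up to a constant factor, even among encoders that know the kernel exactly.

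## 1. Introduction

Model-based Q-value iteration (QVI) samples transitions from a generative model and solves the resulting empirical MDP. Azar, Munos & Kappen (2012) proved that $O(N\beta^3\varepsilon^{-2}\log(N/\delta))$ samples give an $\varepsilon$-accurate action-value function with probability $1-\delta$, and they gave a matching lower bound. Later work treats policies at every accuracy (Zurek & Chen, 2026) and exploration without knowledge of the reward (Li et al., 2023). QVI does not consult the reward while it samples, so its guarantee is also a compression theorem: every kernel has a sparse random substitute that works for any given reward. The sampling lower bound does not tell us whether this compression is good. Its hard MDPs have at most two successors per pair, so they are expensive to learn and cheap to store. Lossy models have been studied through rate-distortion theory (Arumugam & Van Roy, 2022), but we know of no worst-case characterization of the necessary size.

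Here we determine that size up to logarithmic factors, for every budget $K$ on the number of action changes. Policy evaluation is the case $K=0$, optimal stopping is contained in $K=1$, and the usual control problem is $K=\infty$. Such a budget does not reduce the number of *samples*, because in the hard MDPs of Azar et al. nothing is decided after the first step. It does reduce the *storage*. We construct a sparse model with $\tilde O(N\min\{K+1,\beta\}\beta^2/\varepsilon^2)$ transitions, and prove that no data structure is substantially smaller. Thus the third factor of $\beta$ counts time steps in the sample complexity, but counts action changes in the storage complexity.

The construction moves probability around short cycles. This operation is due to Chu et al. (2018), and we combine it with the rescaling of a chain to a balanced flow used by Cohen et al. (2017). That line of work has produced sparsifiers of directed graphs with spectral guarantees (Ahmadinejad et al., 2023; Anand, 2026; Peng et al., 2026). Those guarantees concern a fixed chain in $\ell_2$-type norms, whereas we need accuracy at every state after optimizing over policies. Our analysis has two new steps. First, the outcome of any fixed stopping rule obeys Bernstein's inequality in the sparse chain, with only a logarithmic dependence on the horizon. Second, a single randomized stopping rule certifies an upper bound for all the others. For the lower bound we embed correlation testing, as studied by Hadar et al. (2019), in an MDP that lets the agent repeat a trial.

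Section 2 gives the notation and the algorithm, and Section 3 states the results. Section 4 proves them, and Section 5 lists open questions.

## 2. Background

An MDP has states $\mathcal X$, actions $\mathcal A$, a kernel $P(y|x,a)$, a reward $r$ and a discount factor $\gamma\in(0,1)$. We write $P_a$ and $r_a$ for the transition matrix and reward vector of action $a$, and $\|\cdot\|$ for the supremum norm. Operations on vectors are componentwise. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(2N\beta^2/(\varepsilon\delta))$.

**Assumption 1.** *The numbers $S=|\mathcal X|$ and $A=|\mathcal A|$ are finite, $N=SA$, and rewards lie in $[0,1]$.*

A *switch* is a time $t\ge1$ at which $A_t\ne A_{t-1}$. For $K\in\{0,1,\dots,\infty\}$, let $Q^*_K(x,a)$ be the largest expected discounted return from $(X_0,A_0)=(x,a)$ over history-dependent policies with at most $K$ switches. In particular $Q^*_\infty=Q^*$. Put $V_k^*=\max_aQ_k^*(\cdot,a)$ and $V^*_{-1}=0$. For finite $k$, the vector $Q_k^*(\cdot,a)$ is the fixed point of a monotone contraction:
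$$Q_k^*(\cdot,a)=r_a+\gamma P_a\max\{Q_k^*(\cdot,a),V_{k-1}^*\}.\tag{1}$$
The first $k+1$ actions contain at most $k$ switches, so
$$0\le Q_K^*-Q_k^*\le\beta\gamma^{k+1}\qquad(k\le K).\tag{2}$$
Throughout, we write
$$H=\min\{K+1,\beta\},\qquad \ell=2\lceil\log_2(2S)\rceil .$$

### 2.1. Cycle Rounding

Given weights $w(x,y)\ge0$ on $\mathcal X^2$, an *edge* is an ordered pair $e=(x,y)$ of positive weight $w_e$. Energy and effective resistance are defined by
$$\mathcal E(f)=\sum_{x,y}w(x,y)(f(x)-f(y))^2,\qquad R_e=\sup\{(f(x)-f(y))^2:\mathcal E(f)\le1\}.$$
Foster's theorem (1949) gives $\sum_ew_eR_e\le S-1$.

An *alternating cycle* of length $2j\ge4$ consists of edges $(x_i,y_i)$ and $(x_{i+1},y_i)$ for $i\in\mathbb Z/j\mathbb Z$, where the $x_i$ are distinct and the $y_i$ are distinct. It is a cycle in the bipartite graph on two copies of $\mathcal X$.

The algorithm takes an integer $m\ge8\ell$ and treats each action $a$ separately. It starts from
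$$\mu^\top=\mathbf 1^\top(I-\gamma P_a)^{-1},\qquad w(x,y)=\gamma\mu(x)P_a(x,y).$$
While the number $E$ of edges exceeds $mS$, it performs the following step.

1. Call an edge *light* if $w_eR_e\le2S/E$ for the current weights.
2. Find a maximal family of edge-disjoint alternating cycles, each consisting of at most $\ell$ light edges.
3. Draw a cycle $C$ uniformly from the family, and an independent uniform sign $s$. With $t=\min_{e\in C}w_e$, add $st$ to each $w(x_i,y_i)$ and subtract $st$ from each $w(x_{i+1},y_i)$.

The output is $\tilde P_a(x,y)=w(x,y)/(\gamma\mu(x))$. Tildes mark quantities computed under $\tilde P$. The algorithm never sees the reward.

## 3. Main Results

The first result bounds the error of planning in the rounded model.

**Theorem 1** (PAC bound for cycle rounding). *There is a universal constant $c$ such that the following holds under Assumption 1. Let $K\in\{0,1,\dots,\infty\}$, $\varepsilon\in(0,\beta]$, $\delta\in(0,1)$ and*
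$$m=\Big\lceil\frac{cH\beta^2}{\varepsilon^2}\log^3(2S)\,\log\frac{2N\beta^2}{\varepsilon\delta}\Big\rceil .$$
*Cycle rounding returns a transition kernel $\tilde P$ with at most $mN$ nonzero entries, using polynomially many arithmetic operations in expectation. For every fixed reward, $\|\tilde Q_K^*-Q_K^*\|\le\varepsilon$ with probability at least $1-\delta$.*

The same model recovers the unrestricted $Q^*$ when an optimal policy switches rarely.

**Corollary 1.** *Suppose a stationary optimal policy for $r$ satisfies $\mathbb E\sum_{t\ge1}\gamma^t\mathbb 1\{A_t\ne A_{t-1}\}\le\kappa$ from every initial pair, where $\kappa$ is a positive integer. Apply Theorem 1 with $K=2\kappa\lceil\log_2(\beta/\varepsilon)\rceil$. Then $\|\tilde Q^*_K-Q^*\|\le2\varepsilon$ with probability at least $1-\delta$.*

The lower bound allows any way of storing the kernel. As in the graph sketches of Andoni et al. (2016), the query is fixed independently of the encoder's randomness.

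**Definition 1** ($(\varepsilon,\delta,K)$-correct summary). *A $b$-bit summary consists of an encoder, which maps $P$ to a string of $b$ bits, and a decoder, which maps that string and a reward $r$ to a function $\widehat Q$. They may share unlimited randomness. The summary is $(\varepsilon,\delta,K)$-correct if, for every $P$ and $r$, $\|\widehat Q-Q_K^*\|\le\varepsilon$ with probability at least $1-\delta$.*

**Theorem 2** (Lower bound on storage). *There is a universal $c_1>0$ such that the following holds. Let $\gamma\ge1/2$, $\varepsilon\le\beta/130$, $\delta\le1/16$ and $4\le A\le S$. Put $n=H\beta^2\varepsilon^{-2}\log(N/\delta)$ and assume $S\ge8n$. Every $(\varepsilon,\delta,K)$-correct summary has*
$$b\ \ge\ c_1\frac{NH\beta^2}{\varepsilon^2}\cdot\frac{\log A}{\log S}\cdot\log\frac Sn\cdot\log\frac S{n\delta}.$$
*In particular, $b=\Omega(Nn\log A)$ when $S\ge n^2$.*

**Remark 1.** Rounding the entries of $\tilde P$ to precision $\varepsilon/(S\beta^2)$ changes every value by $O(\varepsilon)$. Hence, in the range of Theorem 2, the storage complexity is $\tilde\Theta(NH\beta^2/\varepsilon^2)$ bits. Some lower bound on $S$ is needed, since $\tilde O(NS)$ bits describe the whole kernel.

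**Remark 2.** For $\varepsilon<1$, Theorem 1 of Azar et al. (2012) states that QVI estimates $Q^*$ within $\varepsilon$, with probability $1-\delta$, from $O(N\beta^3\varepsilon^{-2}\log(N/\delta))$ samples. Listing these samples takes $O(Nn\log S)$ bits, with $n$ evaluated at $K=\infty$. By Theorem 2, this is optimal up to a constant when $S\ge n^2$ and $A\ge\sqrt S$. The lower bound also applies to the memory of any learner that finishes sampling before it sees the reward. When the reward is known beforehand, $O(N\log(2\beta))$ stored numbers suffice at a near-optimal sample size (Chen et al., 2026).

## 4. Analysis

Subsection 4.1 proves Theorem 1 and its corollary, and Subsection 4.2 proves Theorem 2. Auxiliary symbols are local to each subsection.

### 4.1. Proof of Theorem 1

The proof has three parts. **(i)** We bound the effect of one rounding step on a walk with a fixed stopping rule (Lemmas 1–3). **(ii)** We sum these effects to obtain a Bernstein inequality (Lemma 4). **(iii)** We pass from fixed rules to optimal ones, one switch at a time (Lemmas 5 and 6). In the first two parts the action is fixed.

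**Lemma 1.** *Cycle rounding is well defined and takes at most $2S^2$ steps in expectation. At all times,*
$$\sum_yw(x,y)=\gamma\mu(x),\qquad\sum_xw(x,y)=\mu(y)-1,\qquad\sum_x\mu(x)=S\beta.\tag{3}$$
*In a step with $E$ edges, each edge belongs to $C$ with probability at most $4\ell/E$. If $E_j$ is the number of edges at step $j$, then*
$$\Omega=\Big\{\sum_jE_j^{-2}\le\frac4{mS}\Big\}$$
*has probability at least $1-e^{-mS/4}$.*

*Proof.* The identities (3) hold initially. Each step preserves row sums, column sums and nonnegativity.

A graph with $2S$ vertices and more than $4S$ edges has a subgraph of minimum degree three. If it had no cycle of length at most $\ell$, a ball of radius $\ell/2$ in that subgraph would have more than $2^{\ell/2}\ge2S$ vertices. So a maximal family leaves at most $4S\le E/4$ light edges uncovered. By Foster's theorem, at least $E/2$ edges are light. The family therefore has at least $E/(4\ell)$ cycles, which gives the bound $4\ell/E$.

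No edge is ever created, and each step deletes a minimum-weight edge of $C$ with probability at least $1/2$. This bounds the expected number of steps. Finally, put $\lambda=(mS)^2/4$. Since $(e^v+e^{-2v})/2\le1$ on $[0,1/4]$, the process
$$\exp\Big(\lambda\sum_{i<j}E_i^{-2}+3\lambda\sum_{mS<E\le E_j}E^{-2}\Big)$$
is a supermartingale. Its initial value is at most $e^{3\lambda/(mS)}$, and Markov's inequality gives the last claim. □

A *stopping rule* is a vector $\alpha\in[0,1]^{\mathcal X}$, and a *payoff* is a pair $(g_1,g_2)$ of vectors in $[0,1]^{\mathcal X}$. Given the current weights, a walk begins by departing from a state $x_0$.

- On departure from $x$, it is killed with probability $1-\gamma$ and receives $g_1(x)$. It moves to $y$ with probability $w(x,y)/\mu(x)$.
- On arrival at $y$, it stops with probability $\alpha(y)$ and receives $g_2(y)$. Otherwise it departs from $y$.

Let $Y$ be the amount received. Write $q(x)$ and $h(x)$ for its conditional expectations on departure from $x$ and on arrival at $x$. With $W=(w(x,y))$ and $D=\operatorname{diag}\mu$, these vectors are the unique solution of
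$$q=(1-\gamma)g_1+D^{-1}Wh,\qquad h=\alpha g_2+(1-\alpha)q.\tag{4}$$
Put $\Lambda=\operatorname{diag}(1-\alpha)$, $G=(D-W\Lambda)^{-1}$ and $u=G(x_0,\cdot)$. Then $\mu(x)u(x)$ is the expected number of departures from $x$, so
$$\mu(y)u(y)\le\mathbb 1\{y=x_0\}+\sum_xu(x)w(x,y).\tag{5}$$
At a maximizer of $u$, (3) and (5) give $u\le1$.

The next lemma shows that $u$ varies slowly, whatever the rule. Parts (a) and (b) use the truncated and logarithmic test functions of elliptic regularity theory. Part (c) is the variance recursion of Azar et al. (2012, Lemma 5), adapted to a stopped walk. Let $L=1+\log(1+S\beta)$.

**Lemma 2.** *For all weights satisfying (3):*

*(a) $|u(x)-u(y)|\le2R_e$ for each edge $e=(x,y)$;*

*(b) $\mathcal E(\sqrt u)\le2L$;*

*(c) $\sum_{x,y}w(x,y)u(x)(h(y)-q(x))^2\le\operatorname{Var}Y$.*

*Proof.* Let $\Phi$ be convex, differentiable and nondecreasing on $[0,\infty)$, with $\Phi(0)=0$. Write $d_\Phi(v,v')=\Phi(v)-\Phi(v')-\Phi'(v')(v-v')$. Expanding and using (3) and (5), we get
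$$
\begin{aligned}
\sum_{x,y}w(x,y)\,d_\Phi(u(x),u(y))
&\le\Phi'(u(x_0))+\sum_y\big[\Phi(u)-u\Phi'(u)-(1-\gamma)\mu\Phi(u)\big](y)\\
&\le\Phi'(u(x_0)),
\end{aligned}\tag{6}
$$
where the last step uses $0\le\Phi(v)\le v\Phi'(v)$.

For (a), let $v_0$ and $v_0+\Delta$ be the values of $u$ at the ends of $e$, with $\Delta\ge0$. Take $\Phi'(v)=\min\{(v-v_0)^+,\Delta\}$. This function is nondecreasing and 1-Lipschitz, so $d_\Phi(v,v')\ge\frac12(\Phi'(v)-\Phi'(v'))^2$. By (6), $\mathcal E(\Phi'(u))\le2\Delta$. The definition of $R_e$ then gives $\Delta^2\le2\Delta R_e$.

For (b), put $v_0=1/(S\beta)$ and take $\Phi'(v)=\log(1+v/v_0)$. Then
$$d_\Phi(v,v')=(v+v_0)\log\frac{v+v_0}{v'+v_0}-(v-v')\ge\big(\sqrt{v+v_0}-\sqrt{v'+v_0}\big)^2 .$$
Thus $\mathcal E(\sqrt{u+v_0})\le\log(1+S\beta)$. The vector $\sqrt{u+v_0}-\sqrt u$ has entries in $[0,\sqrt{v_0}]$, so its energy is at most $1$ by (3). Now use $\mathcal E(f-g)\le2\mathcal E(f)+2\mathcal E(g)$.

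For (c), the successive conditional expectations of $Y$ form a bounded martingale. Its expected sum of squared increments is $\operatorname{Var}Y$. A move from $x$ to $y$ has increment $h(y)-q(x)$ and occurs $u(x)w(x,y)$ times in expectation. □

We can now control one step of the algorithm.

**Lemma 3.** *Condition on the current weights, and suppose they have $E$ edges. The next step changes $q(x_0)$ by $\xi+\omega$, where $|\xi|,|\omega|\le4\ell/m$ and*
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2\le\frac{16\ell^3S}{E^2}\operatorname{Var}Y,\qquad\mathbb E|\omega|\le\frac{112\ell^3SL}{E^2}.$$

*Proof.* The new weights are $W+stM$, where $M$ has entries $\pm1$ on $C$ and has zero row and column sums. Put $B=tGM$ and $\rho=4\ell S/E\le4\ell/m\le1/2$. For any vector $f$,
$$Bf(x_0)=t\sum_i\big(u(x_i)-u(x_{i+1})\big)f(y_i).$$
Here the cycle is indexed by $i\ge1$. By Lemma 2(a) and lightness,
$$\nu:=t\sum_i|u(x_i)-u(x_{i+1})|\le\sum_{e\in C}2w_eR_e\le\rho .$$
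This holds for every starting state, so $B$ has operator norm at most $\rho$.

Let $q'$ be the new departure value. Subtracting the two copies of (4) gives
$$q'-q=sBh+sB\Lambda(q'-q).$$
Define $\xi$ and $\omega$ as the two terms on the right, evaluated at $x_0$. Let $o=\max_ih(y_i)-\min_ih(y_i)\le1$. Since $B$ annihilates constants, $\|Bh\|\le\rho o/2$, and hence $\|q'-q\|\le\rho o$. Therefore $|\xi|\le\rho$ and $|\omega|\le\rho\nu o\le\rho$. The sign $s$ is independent of $C$, so $\mathbb E\xi=0$.

Let $v_C$ be the sum in Lemma 2(c) restricted to the edges of $C$, and let $\mathcal E_C$ be the corresponding part of $\mathcal E(\sqrt u)$. By Lemmas 1 and 2,
$$\mathbb Ev_C\le\frac{4\ell}E\operatorname{Var}Y,\qquad\mathbb E\mathcal E_C\le\frac{8\ell L}E.\tag{7}$$
Put $\underline u=\min_iu(x_i)$. Because both the row sums and the column sums of $M$ vanish, we may center both factors:
$$Bh(x_0)=t\sum_{(x,y)\in C}M(x,y)\,(u(x)-\underline u)\,(h(y)-q(x)).$$
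On $C$ we have $0\le t(u(x)-\underline u)\le\min\{\rho,\,w(x,y)u(x)\}$. Cauchy–Schwarz gives $\xi^2\le\ell\rho v_C$, and (7) yields the bound on $\mathbb E\xi^2$.

For the remainder, let $\sigma=\sum_{(x,y)\in C}|\sqrt{u(x)}-\sqrt{u(y)}|$. Summing differences along the cycle shows that
$$\sqrt{u(x_i)}\le\sqrt{\underline u}+\sigma,\qquad\nu\le2t\sigma(\sqrt{\underline u}+\sigma),\qquad o\le\sum_{(x,y)\in C}|h(y)-q(x)|.$$
By Cauchy–Schwarz, $t\sigma^2\le\ell\mathcal E_C$ and $t\underline uo^2\le\ell v_C$. Since $o\le1$,
$$\nu o\le2t\sigma\sqrt{\underline u}\,o+2t\sigma^2\le t\underline uo^2+3t\sigma^2\le\ell(v_C+3\mathcal E_C).$$
Multiply by $\rho$ and apply (7), using $\operatorname{Var}Y\le L$. □

The following is the central estimate. For a fixed rule, the rounded chain is as accurate as an average of about $m$ independent complete trajectories, up to logarithms.

**Lemma 4.** *Fix a starting state, a stopping rule and a payoff. Let $\iota>0$, $\zeta\in(0,1]$ and $m\ge900\ell^3(L+\iota)/\zeta$. With probability at least $1-7e^{-\iota}$ over the rounding,*
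$$|\tilde{\mathbb E}Y-\mathbb EY|\le\sqrt{2\zeta\operatorname{Var}Y}+3\zeta,$$
*where $\mathbb E$ and $\operatorname{Var}$ refer to the original chain.*

*Proof.* Write $\mathbb E_j$ and $\operatorname{Var}_j$ for the moments of the walk after $j$ rounding steps. Fix any payoff $Z$ and any $v>0$. We claim that on $\Omega$, outside an event of probability $3e^{-\iota}$, the following holds for all $j$:
$$\max_{i<j}\operatorname{Var}_iZ\le v\quad\Longrightarrow\quad|\mathbb E_jZ-\mathbb E_0Z|\le\sqrt{\zeta v}+\zeta.\tag{8}$$

We use Freedman's inequality (1975). For a martingale started at zero with increments bounded by $b$, the probability of ever exceeding $\sqrt{2\sigma^2\iota}+2b\iota/3$ while the predictable variation is at most $\sigma^2$ is at most $e^{-\iota}$.

Apply Lemma 3 to $Z$, with $b=4\ell/m$. On $\Omega$ and under the premise of (8), the predictable variation of $\sum_{i<j}\xi_i$ is at most $64\ell^3v/m$. So, outside an event of probability $2e^{-\iota}$,
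$$\Big|\sum_{i<j}\xi_i\Big|\le\sqrt{128\ell^3\iota v/m}+3\ell\iota/m .$$
Let $\bar\omega_i$ be the conditional mean of $|\omega_i|$. Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\big(\sum_{i<j}(|\omega_i|-2\bar\omega_i)/b\big)$ is a supermartingale. On $\Omega$, outside a further event of probability $e^{-\iota}$, this gives
$$\sum_i|\omega_i|\le896\ell^3L/m+4\ell\iota/m.$$
The two bounds and the assumption on $m$ prove (8).

Now take $Z=(Y-\mathbb E_0Y)^2$, which is again a payoff, and $v=2\operatorname{Var}_0Y+3\zeta$. If $\mathbb E_iZ\le v$ for all $i<j$, then $\operatorname{Var}_iZ\le\mathbb E_iZ\le v$ for those $i$, and (8) gives
$$\mathbb E_jZ\le\operatorname{Var}_0Y+v/2+3\zeta/2=v.$$
By induction, $\operatorname{Var}_jY\le\mathbb E_jZ\le v$ at every step. A second application of (8), this time to $Y$, gives the stated bound. The total failure probability is at most $6e^{-\iota}+\mathbb P(\Omega^c)\le7e^{-\iota}$. □

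We return to the MDP and fix the reward. Write $Q_k=Q_k^*/\beta$ and $V_k=V_k^*/\beta$, and normalize the values of $\tilde P$ in the same way. Set
$$\theta=\frac\varepsilon{3\beta},\qquad\eta=\frac{\theta}{2H},\qquad\zeta=\frac{\theta\eta}8,$$
so that $\eta\le\theta\le1/3$. Assume that $m$ satisfies the hypothesis of Lemma 4. Define
$$\psi(v)=v-\theta v(1-v),\qquad\phi(v)=v-\theta v^2 .$$
Both functions are increasing on $[0,1]$, vanish at zero, and lie between $v-\theta$ and $v$. Their curvature will absorb the variance term of Lemma 4, so that each switch costs only $O(\eta)$.

**Lemma 5.** *For each $k\ge0$, the following holds with probability at least $1-7Ne^{-\iota}$. For all $\tau\ge0$,*
$$\tilde V_{k-1}\ge\psi(V_{k-1})-\tau\quad\Longrightarrow\quad\tilde Q_k\ge\psi(Q_k)-\eta-\gamma\tau .$$

*Proof.* Fix $(x_0,a)$. Use the rule $\alpha=\mathbb 1\{V_{k-1}>Q_k(\cdot,a)\}$, and let $Y$ be the payoff $(r_a,V_{k-1})$. By (1) and (4), $\mathbb EY=Q_k(x_0,a)$. Also,
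$$\mathbb E\psi(Y)=\psi(\mathbb EY)+\theta\operatorname{Var}Y,\qquad\operatorname{Var}\psi(Y)\le2\operatorname{Var}Y.$$
Lemma 4, applied to $\psi(Y)$, gives
$$\tilde{\mathbb E}\psi(Y)-\psi(\mathbb EY)\ge\theta\operatorname{Var}Y-2\sqrt{\zeta\operatorname{Var}Y}-3\zeta\ge-\zeta/\theta-3\zeta\ge-\eta.$$
The same rule is available in the rounded MDP, where its payoff is $(r_a,\tilde V_{k-1})$. We have $r_a\ge\psi(r_a)$, and the walk stops before being killed with probability at most $\gamma$. Hence $\tilde Q_k(x_0,a)\ge\tilde{\mathbb E}\psi(Y)-\gamma\tau$. A union bound over $(x_0,a)$ finishes the proof. □

The opposite direction must cover stopping rules that depend on $\tilde P$. We handle all of them with one randomized rule that depends only on the original MDP, in the spirit of the penalty method for optimal stopping. Let $\bar Q_k$ and $\bar V_k$ be the normalized values of $\tilde P$ with reward $\phi(r)$.

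**Lemma 6.** *For each $k\ge0$, the following holds with probability at least $1-7Ne^{-\iota}$. For all $\tau\ge0$,*
$$\bar V_{k-1}\le\phi(V_{k-1})+\tau\quad\Longrightarrow\quad\bar Q_k\le\phi(Q_k)+2\eta+\gamma\tau .$$

*Proof.* Fix $a$. Put $Q=Q_k(\cdot,a)$ and $U=\max\{Q,V_{k-1}\}$, so that $Q=(1-\gamma)r_a+\gamma P_aU$. Define
$$f=\phi(U),\qquad q=(1-\gamma)\phi(r_a)+\gamma P_af,\qquad\alpha=\frac{f-q}{f-q+\eta}.$$
Jensen's inequality gives $q\le\phi(Q)\le f$, so $\alpha$ is a stopping rule. Under this rule, let $Y$ be the payoff $(r_a,U)$ and let $Y'$ be the payoff $(\phi(r_a),f+\eta)$. The latter lies in $[0,1]$ because $f\le1-\theta$.

Since $\alpha(f+\eta)+(1-\alpha)q=f$, the pair $(q,f)$ solves (4) for $Y'$. Thus $\mathbb EY'=q$, as a function of the starting state, and so $\mathbb E\phi(Y)\ge q-\eta$. Since $Q\le U$, monotonicity of (4) also gives $\mathbb EY\le Q$.

Expand $\phi$ around the value of $Q$ at the starting state. As $\phi'\ge0$, we obtain
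$$\theta\,\mathbb E(Y-Q)^2\le\phi(Q)-\mathbb E\phi(Y)\le\Delta,\qquad\text{where }\ \Delta:=\phi(Q)-q+\eta\ge\eta.$$
The function $\phi$ is 1-Lipschitz, so the standard deviation of $Y'$ is at most $\sqrt{\Delta/\theta}+\eta$. Let $(\tilde q,\tilde h)$ solve (4) for $Y'$ in the rounded chain. Lemma 4 and a union bound give, for all actions and starting states,
$$|\tilde q-q|\le\tfrac12\sqrt{\theta\eta}\,\big(\sqrt{\Delta/\theta}+\eta\big)+\tfrac38\theta\eta\le\Delta .$$

The upper estimate says that $\tilde q\le\phi(Q)+\eta\le f+\eta$, whence
$$\tilde h=\alpha(f+\eta)+(1-\alpha)\tilde q\ge\tilde q .$$
The lower estimate gives
$$\tilde h-f=(1-\alpha)(\tilde q-q)\ge-\frac{\eta\Delta}{f-q+\eta}\ge-\eta .$$
Put $F=\tilde q+\gamma(\tau+\eta)$. The last two inequalities and the premise imply $\max\{F,\bar V_{k-1}\}\le\tilde h+\tau+\eta$. Consequently,
$$(1-\gamma)\phi(r_a)+\gamma\tilde P_a\max\{F,\bar V_{k-1}\}\le F .$$
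The left side is a monotone contraction in $F$, with fixed point $\bar Q_k(\cdot,a)$. Therefore $\bar Q_k(\cdot,a)\le F\le\phi(Q)+2\eta+\gamma\tau$. □

*Proof of Theorem 1.* The claims on size and running time follow from Lemma 1. Take
$$k=\min\{K,\lfloor\beta\log(1/\theta)\rfloor\},\qquad\iota=\log\frac{14N(k+1)}\delta .$$
Since $1/\zeta=144H\beta^2/\varepsilon^2$, the stated $m$ satisfies the hypothesis of Lemma 4 when $c$ is large enough.

With probability at least $1-\delta$, Lemmas 5 and 6 hold for all indices $0,\dots,k$. Iterate them from $V_{-1}=\tilde V_{-1}=\bar V_{-1}=0$, and use $\sum_{j\le k}\gamma^j\le H$. Because $r\le\phi(r)+\theta$, we also have $\tilde Q_k\le\bar Q_k+\theta$. Hence
$$\|\tilde Q_k-Q_k\|\le\theta+2\eta H=2\theta .$$
If $k<K$, then by (2) both $Q_K-Q_k$ and $\tilde Q_K-\tilde Q_k$ lie in $[0,\theta]$. In either case $\|\tilde Q_K-Q_K\|\le3\theta=\varepsilon/\beta$. □

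*Proof of Corollary 1.* Kill the optimal trajectory with probability $1-\gamma$ after each action. Its value is $\beta$ times the expected reward of its last pair, and it makes at most $\kappa$ switches in expectation. By Markov's inequality and the strong Markov property, it makes at least $2\kappa j$ switches with probability at most $2^{-j}$. Freezing the action after $K$ switches therefore loses at most $\varepsilon$. Thus $\|Q^*-Q^*_K\|\le\varepsilon$, and Theorem 1 applies. □

### 4.2. Proof of the Lower Bound

We proceed in two steps. **(i)** We build MDPs whose rows store many random sign vectors, and whose values reveal the correlation of these vectors with a vector written in the reward. **(ii)** We show that detecting such a correlation requires the summary to contain information about the stored vectors.

Set
$$\lambda=\frac{130\varepsilon}\beta\le1,\quad k=\Big\lceil\frac{32}{\lambda^2}\log\frac N\delta\Big\rceil,\quad d=\Big\lfloor\frac13\log_2\frac Sn\Big\rfloor\ge1,\quad R=2^d,\quad s=\Big\lfloor\frac S{8R}\Big\rfloor .$$
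Choose disjoint sets $\mathcal A_0,\mathcal A_1$ of $A'=\lfloor A/2\rfloor\ge2$ actions each. Let $D$ be the least even integer with $(A')^{D-2}\ge s$. Since $A'\ge A^{1/3}$ and $A\le S$,
$$D\le4+\log_{A'}s\le7\log S/\log A.$$
Define
$$\omega_j=\gamma^{jD}\,\mathbb 1\{jD\le K+1\},\qquad\bar\omega=\sum_{j\ge1}\omega_j,\qquad B=\begin{cases}\lceil4\bar\omega\rceil&\text{if }H\ge D,\\1&\text{if }H<D.\end{cases}$$

The MDP has $R$ disjoint components, each with $D$ layers.

- Layers $0,\dots,D-2$ form a rooted tree, with $\lceil s/(A')^i\rceil$ nodes in layer $D-2-i$ and at most $A'$ children per node. From a node in layer $i<D-2$, distinct actions of $\mathcal A_{i\bmod2}$ lead to its children.
- A *source pair* is a node of layer $D-2$ together with an action of $\mathcal A_0$.
- Layer $D-1$ consists of *gates*, indexed by $[B]\times[k]\times\{\pm1\}^d$. Each gate has its own absorbing copy. At a gate, one action of $\mathcal A_1$ leads to that copy and another returns to the root.

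Each source pair $z$ stores vectors $v_{z,j,l}\in\{\pm1\}^k$ for $j\in[B]$ and $l\in[d]$. Its next state is uniform over the $Bk$ gates
$$\big(j,\ i,\ (v_{z,j,1}(i),\dots,v_{z,j,d}(i))\big),\qquad j\in[B],\ i\in[k],$$
of its component. If $H<D$, it moves directly to the absorbing copies of these gates instead. All unspecified transitions, including those from unused states, lead to an absorbing sink.

A reward is specified by indices $(j,l)$ and vectors $f_1,\dots,f_R\in\{\pm1\}^k$. In component $c$, the copy of gate $(j,i,\sigma)$ has reward $1$ under every action if $\sigma_l=f_c(i)$. All other rewards are zero. A source pair $z$ in component $c$ thus draws a gate with a rewarded copy with probability
$$p_z=\frac{1+\chi_z}{2B},\qquad\text{where }\ \chi_z=\frac{\langle v_{z,j,l},f_c\rangle}k .$$
The *score* of a component is the maximum of $Q_K^*$ over the pairs at its root if $H\ge D$, and over its source pairs otherwise.

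**Lemma 7.** *The construction fits in $S$ states, has at least $N/48$ source pairs, and satisfies $H/(2D)\le B\le8H$. The score of a component is $\beta F(\max_zp_z)$, where $z$ ranges over its source pairs and $F$ is a fixed function with $F'\ge B/16$ on $[0,1/B]$.*

*Proof.* If $H<D$, then $B=1$ and $F(p)=\gamma p$, so the claims on $B$ and $F$ hold.

Suppose $H\ge D$. Consecutive layers use disjoint action sets, so every step on a path from the root to an absorbing copy, after the first, is a switch. Exiting at the $j$-th gate visited takes $jD-1$ switches, and earns $\beta\gamma^{jD}$ if the copy is rewarded. It is therefore optimal to repeat the best source pair and exit at the first rewarded gate. This gives
$$F(p)=\sum_{j\ge1}\omega_j\,p(1-p)^{j-1}.$$
For $j\le H/D$ we have $\omega_j\ge\gamma^\beta\ge1/4$. Hence $\max\{1/4,H/(8D)\}\le\bar\omega\le H$ and $4\bar\omega\le B\le8\bar\omega$, which proves the bounds on $B$. Also $\omega_{i+j}\le\omega_i\omega_j$, so $\sum_j(j-1)\omega_j\le\bar\omega^2$. For $p\le1/B$ it follows that
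$$F'(p)\ge\sum_j\omega_j\big(1-2(j-1)p\big)\ge\bar\omega-2p\bar\omega^2\ge\bar\omega/2\ge B/16 .$$

It remains to count states. In both cases $Bk\le264H\lambda^{-2}\log(N/\delta)\le n/64$, so the gates and their copies number $2R^2Bk\le S/32$. Since $n\ge130^2$, we have $s\ge\lfloor n/8\rfloor\ge2000$, and thus $D\le s$. The trees then have at most $R(2s+D)\le3S/8$ nodes in total. The number of source pairs is $RsA'\ge(S/16)(A/3)$. □

Fix an $(\varepsilon,\delta,K)$-correct summary. Draw all the stored vectors independently and uniformly. Let $M$ be the resulting string and $U$ the shared randomness. Independently, draw a uniform triple $(z,j,l)$, and let $c(z)$ be the component of $z$. The reward uses the indices $(j,l)$, and its vectors are drawn in one of two ways.

- Under $\mathbb P_0$, the vectors $f_1,\dots,f_R$ are independent and uniform.
- Under $\mathbb P_1$, the vector $f_{c(z)}$ is obtained from $v_{z,j,l}$ by flipping each sign independently with probability $(1-\lambda)/2$. The other vectors are drawn as before.

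**Lemma 8.** *There is an event $\mathcal F$, determined by $(z,j,l,U,M,f_1,\dots,f_R)$, such that $\mathbb P_1(\mathcal F)\ge1/2$ and $\mathbb P_0(\mathcal F)\le2\delta/R$.*

*Proof.* Compute the scores from the decoder's output. Flag each component whose computed score exceeds
$$\beta F\Big(\frac{1+\lambda/4}{2B}\Big)+\varepsilon .$$
Suppose the output is $\varepsilon$-accurate. A component whose correlations $\chi_{z'}$ are all at most $\lambda/4$ is not flagged. A component with some $\chi_{z'}\ge3\lambda/4$ is flagged, since by Lemma 7 the true scores in these two situations differ by at least
$$\beta\cdot\frac B{16}\cdot\frac\lambda{4B}=\frac{\beta\lambda}{64}>2\varepsilon .$$

Let $\mathcal F$ be the event that $c(z)$ is flagged and no other component is. By Hoeffding's inequality, a given correlation deviates from its mean by $\lambda/4$ in a given direction with probability at most $e^{-k\lambda^2/32}\le\delta/N$. Under $\mathbb P_1$, the mean of $\chi_z$ is $\lambda$, and the means in the other components are zero. Hence $\mathbb P_1(\mathcal F)\ge1-2\delta$. Under $\mathbb P_0$, the flagged set is nonempty with probability at most $2\delta$, and $c(z)$ is uniform and independent of that set. □

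*Proof of Theorem 2.* Let $\mathrm{KL}$ be the relative entropy of the law of $(z,j,l,U,M,f_1,\dots,f_R)$ under $\mathbb P_1$ with respect to its law under $\mathbb P_0$. Lemma 8 and data processing give
$$\mathrm{KL}\ge\frac12\log\frac R{2\delta}-\log2=\frac12\log\frac R{8\delta}.\tag{9}$$

For an upper bound we use the strong data processing inequality for binary noise (Ahlswede & Gács, 1976). Let $v$ be uniform on $\{\pm1\}^k$, let $f$ be obtained from $v$ by independent flips of probability $(1-\lambda)/2$, and let $M$ be independent of $f$ given $v$. Then $I(M;f)\le\lambda^2I(M;v)$.

Given $(z,j,l,U)$, the pair $(M,f_{c(z)})$ has the same marginals under both laws, and its two entries are independent under $\mathbb P_0$. The other reward vectors are independent of this pair under both laws. Computing mutual information under $\mathbb P_1$, we get
$$\mathrm{KL}=\operatorname*{avg}_{z,j,l}I(M;f_{c(z)}\mid U)\le\lambda^2\operatorname*{avg}_{z,j,l}I(M;v_{z,j,l}\mid U)\le\frac{48\lambda^2b}{NBd}.\tag{10}$$
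The last step holds because the stored vectors are independent, so their mutual informations with $M$ sum to at most $b\log2\le b$.

Together, (9) and (10) yield
$$b\ge\frac{NBd}{96\lambda^2}\log\frac R{8\delta}.$$
The first claim now follows from
$$B\ge\frac{H\log A}{14\log S},\qquad d\ge\frac16\log_2\frac Sn,\qquad\log\frac R{8\delta}\ge\frac16\log\frac S{n\delta},$$
where the last inequality uses $\delta\le1/16$. If $S\ge n^2$, then $\log(S/n)\ge\frac12\log S$. Since $N\le S^2$, also $\log(S/(n\delta))\ge\frac14\log(N/\delta)$. This gives the second claim. □

## 5. Conclusion and Future Work

We have determined, up to logarithms, the storage needed to plan for a reward that is revealed after the model has been compressed. The dependence on the horizon moves from $\beta^2$ to $\beta^3$ as the number of permitted switches grows from zero to $\beta$. For unrestricted control, keeping the samples of QVI is already optimal. For stopping problems, and whenever an optimal policy switches rarely, a much sparser MDP is enough.

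Several questions remain. For finite $K$, logarithmic factors separate our two bounds. Theorem 1 controls values, and we have not proved that an optimal policy of $\tilde P$ is near-optimal for $P$ at the same sparsity. Finally, cycle rounding reads the whole kernel and recomputes resistances at every step. It would be useful to obtain the same guarantee in nearly linear time, or from a stream of samples with memory proportional to the size of the output.

## References

- Ahlswede, R. and Gács, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability* 4.
- Ahmadinejad, A., Peebles, J., Pyne, E., Sidford, A. and Vadhan, S. (2023). Singular value approximation and sparsifying random walks on directed graphs. arXiv:2301.13541.
- Anand, E. (2026). Optimal-size directed singular-value sparsifiers in nearly linear time. arXiv:2611.14342.
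- Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D. and Zhang, Q. (2016). On sketching quadratic forms. *ITCS*.
- Arumugam, D. and Van Roy, B. (2022). Deciding what to model: value-equivalent sampling for reinforcement learning. arXiv:2206.02072.
- Azar, M. G., Munos, R. and Kappen, H. J. (2012). On the sample complexity of reinforcement learning with a generative model. arXiv:1206.6461.
- Chen, Z., Lu, C. and Zhang, Z. (2026). Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.
- Chu, T., Gao, Y., Peng, R., Sachdeva, S., Sawlani, S. and Wang, J. (2018). Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. arXiv:1805.12051.
- Cohen, M. B., Kelner, J., Peebles, J., Peng, R., Rao, A., Sidford, A. and Vladu, A. (2017). Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. arXiv:1611.00755.
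- Foster, R. M. (1949). The average impedance of an electrical network. *Contributions to Applied Mechanics*.
- Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3.
- Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.
- Li, G., Yan, Y., Chen, Y. and Fan, J. (2023). Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278.
- Peng, R., Sachdeva, S., Zhang, P. and Zhao, Y. (2026). Nested effective resistance partitions and Eulerian sparsification. arXiv:2612.03239.
- Zurek, M. and Chen, Y. (2026). Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.
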